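# Regular Hidden Markov Processes: an Algebraic Moment-Generating Function Implies the Markov Property.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-generating function $\Lambda(n)$ of a random process encodes its entropy, its Rényi entropy rates and its large deviations. For a Markov chain it is an algebraic function of finitely many exponentials $a^n$. We prove the converse for regular Hidden Markov Processes (HMP), a class that contains every HMP with a positive transition matrix and every mixing chain observed through a positive channel. If $\Lambda(n)$ is given by such a formula, the observed process is a Markov chain of finite order. Within this class, the cycle expansion of the zeta-function therefore terminates for all $n$ exactly when the process is finite-order Markov. This proves the qualitative part of a conjecture of Allahverdyan for regular HMP; we disprove the conjectured value of the order and show that regularity cannot be dropped. We also prove that a one-dimensional lattice system with exponentially decaying interactions and such a formula is equivalent to a system of finite range, provided that the bases $a$ satisfy a Diophantine condition.

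## I. Introduction.

A Hidden Markov Process (HMP) is the output of a memory-less channel fed by a finite Markov chain [2]. Its probabilities are as easy to write down as those of the chain, but its information characteristics are not. Blackwell already suggested that its entropy is an intrinsically complicated quantity [3].

The entropy is one of several quantities determined by the moment-generating function

$$\Lambda(n)=\lim_{N\to\infty}\Big[\sum_{|w|=N}P(w)^n\Big]^{1/N},\tag{1}$$

where $w$ runs over the realizations of length $N$ with positive probability. The entropy equals $-\Lambda'(1)$, the Rényi entropy rate of order $n$ equals $\ln\Lambda(n)/(1-n)$, and the Legendre transform of $\ln\Lambda$ describes atypical realizations. For a Markov chain, $\Lambda(n)$ is the Perron root of the matrix formed by the $n$-th powers of the transition probabilities [4,5]. For HMP there is a matrix formula at each positive integer $n$, but the size of the matrix grows with $n$ [6].

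Allahverdyan [1] studied $\Lambda(n)$ via the cycle expansion of a zeta-function. He summed this expansion for two families of three-state processes, one of which leads to an algebraic equation for $\Lambda(n)$. His work raises three questions. How can the solvable cases be found systematically? Does the binary symmetric HMP have any? Does termination of the cycle expansion imply the finite-order Markov property, as he conjectured?

This paper answers these questions for regular HMP, with solvability understood as a finite formula in the exponentials $a^n$. We show that such a formula exists only when the process is itself a finite-order Markov chain. The hypothesis concerns one scalar function of one fixed process, and no genericity of the parameters is assumed.

Earlier results address different questions. Watanabe [7] gives a structural obstruction to formulas for the entropy as a function of the model, and reports a theorem of Mergen on the differential transcendence of the entropy of the binary symmetric HMP. In dynamics, recovering a potential from $\Lambda(n)$ is known as multifractal rigidity [8]. Pollicott and Weiss [9] showed that a typical finite-range potential is determined, up to natural equivalence, among finite-range ones. Ma and Pollicott [10] found constraints on the derivatives of $\ln\Lambda$. To our knowledge it was not known that the form of $\Lambda$ can force the range to be finite. The rank criterion for the Markov property, which we use to make the answer explicit, is known [11,12].

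The proof starts at large $n$, where a finite formula has almost constant modulus along vertical lines of the complex plane. This lets us follow an eigenvalue of the transfer operator along an entire such line. The eigenvalue keeps returning close to its real value, and high-order finite differences at these returns show that the process cannot carry weak memory on all scales. The measure of memory that we employ, and the idea of testing it against eigenvalues of complex transfer operators, come from the theory of mixing of hyperbolic flows [13,14].

The paper is organized as follows. Section II defines regular HMP and the zeta-function. Section III states the two theorems. Section IV continues the eigenvalue to complex orders, and section V derives the main estimate. Section VI completes the proofs. Section VII treats examples and counterexamples, and section VIII summarizes. Two technical lemmas are proved in the Appendices.

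## II. Definition of the regular Hidden Markov Process.

### A. Transfer matrices.

Let $\mathbb P$ be an irreducible and aperiodic $L\times L$ transition matrix, with columns summing to one and stationary vector $|{\rm st}\rangle$. Let $\pi(x|i)$ be the probability of observing $x\in\{1,\dots,M\}$ in the state $i$. The transfer matrices are $T(x)_{ij}=\pi(x|i)\mathbb P_{ij}$. We write words $w=w_1\dots w_N$ with the most recent symbol on the left, so that

$$P(w)=\langle{\rm un}|T_w|{\rm st}\rangle,\qquad T_w=T(w_1)\cdots T(w_N),\qquad \langle{\rm un}|=(1,\dots,1).\tag{2}$$

A word is *allowed* if $P(w)>0$.

We call the HMP **regular** if, for some $N_0\ge1$ and every word $w$ of length $N_0$, the positive entries of $T_w$ occupy a product set $I\times J$, possibly empty. Such matrices are called subrectangular [15]. There are two basic cases:

- $\mathbb P$ is positive and the channel is arbitrary. Then $N_0=1$.
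- All $\pi(x|i)$ are positive. Then any $N_0$ with $\mathbb P^{N_0}>0$ works.

Apart from regularity, we use only that the matrices $T(x)$ are non-negative and sum to $\mathbb P$.

Restrict the $T(x)$ to the span of the vectors $T_w|{\rm st}\rangle$, and factor out the vectors annihilated by all $\langle{\rm un}|T_w$. This gives the *minimal representation*

$$P(w)=\ell A_wv\tag{3}$$

on a space $V$ of dimension $d\le L$.

### B. Zeta-function.

Let $\lambda[\cdot]$ denote the spectral radius. The inverse zeta-function of [1] and its cycle expansion are

$$\xi(z,n)=\exp\Big[-\sum_{N\ge1}\frac{z^N}{N}Z_N(n)\Big]=1+\sum_{k\ge1}\varphi_k(n)z^k,\qquad Z_N(n)=\sum_{|w|=N}\lambda[T_w]^n,\tag{4}$$

where words with $\lambda[T_w]=0$ are omitted. Each $\varphi_k$ is an *exponential sum*, that is, a finite linear combination of functions $a^n$ with $a>0$.

### C. Notations.

The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We write $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$. For $\gamma\in\mathbb R^m$, the maximum-norm distance from $\gamma$ to $2\pi\mathbb Z^m$ is denoted by $\|\gamma\|$.

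## III. Finite formulas and the main results.

### A. Hidden Markov Processes.

We say that $\Lambda$ has a **finite formula** with bases $a_1,\dots,a_J>0$ if at least one of the following holds.

**(F1)** On some interval of $n$ we have $\sum_{j=0}^Dc_j(n)\Lambda(n)^j=0$. Here the $c_j$ are polynomials in $a_1^{\pm n},\dots,a_J^{\pm n}$ with complex coefficients, and they are not all identically zero as functions of $n$.

**(F2)** For all large $n$ we have $\Lambda(n)=a_1^n\Psi(a_2^n,\dots,a_J^n)$. Here $a_2,\dots,a_J<1$, the function $\Psi$ is holomorphic near the origin, and $\Psi(0)\ne0$.

Condition (F1) covers expressions built from finitely many exponentials by arithmetic operations, radicals and eigenvalues of finite matrices. Condition (F2) also admits special functions of small exponentials. The bases need not be related to the parameters of the process.

**Theorem 1.** *For a regular HMP the following are equivalent.*

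*(a) $\Lambda(n)$ has a finite formula.*

*(b) $\xi(z,n)$ is an algebraic function of $z$ for uncountably many real $n$.*

*(c) The cycle expansion terminates: $\varphi_k\equiv0$ for all large $k$.*

*(d) The observed process is a Markov chain of finite order.*

*(e) ${\rm rank}\,A_w\le1$ for all words of length $d(d-1)/2$.*

The main assertion is (a)$\Rightarrow$(e). The equivalence of (d) and (e) follows from [11, Theorem 5.1] and [12].

In particular, suppose that a regular HMP has the same Rényi entropy rates as some finite irreducible Markov chain, for all orders in an interval. Then it is itself a Markov chain of finite order. The alphabets of the two processes may differ.

### B. Exponentially decaying interactions.

Most of the proof applies to general one-dimensional lattice systems. Let $\Sigma$ be a mixing subshift of finite type, consisting of sequences $\omega=\omega_1\omega_2\dots$, with shift $S$ and cylinders $[u]$. For suitable $N_0,N_1$ its allowed words have two properties.

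**(G1)** If $ue$ and $ew$ are allowed and $|e|\ge N_0$, then $uew$ is allowed.

**(G2)** For any allowed $u,w$ there is a word $y$ of length $N_1$ such that $uyw$ is allowed.

Fix $0<\theta<1$. A function $f$ is *Lipschitz* if $|f(\omega)-f(\omega')|\le{\rm Lip}(f)\theta^j$ whenever the first $j$ symbols of $\omega,\omega'$ agree. Its norm is $\|f\|=\|f\|_\infty+{\rm Lip}(f)$. We write $f_N=\sum_{j=0}^{N-1}f\circ S^j$. For real Lipschitz functions $\phi,\psi$ put

$$\Lambda(n)=\lim_{N\to\infty}\Big[\sum_{|u|=N}\sup_{[u]}e^{\psi_N+n\phi_N}\Big]^{1/N}.\tag{5}$$

We say that $\phi$ has *finite range* if $\phi+\chi-\chi\circ S$ depends on finitely many symbols for some Lipschitz $\chi$.

The bases $a_i$ are *Diophantine* if $|\sum_ik_i\ln a_i|\ge c|k|^{-C}$ for every integer vector $k$ for which the sum is non-zero. This holds for almost all bases. It also holds for all algebraic bases, by Baker's theorem [19, Theorem 3.1].

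**Theorem 2.** *If the function (5) has a finite formula with Diophantine bases, then $\phi$ has finite range.*

The Diophantine condition cannot be omitted here; see section VII D. No such condition is needed in Theorem 1.

## IV. Transfer operator at complex orders.

In this section and the next we work with (5). Section VI shows that (1) is a special case for regular HMP.

### A. Standard facts.

For $s=\sigma+it$ define, on complex Lipschitz functions,

$$(\mathcal L_sf)(\omega)=\sum_{x:\,x\omega\in\Sigma}e^{\psi(x\omega)+s\phi(x\omega)}f(x\omega).$$

We use the following facts from [13, Chapters 2–4 and 10].

**(T1)** The map $s\mapsto\mathcal L_s$ is entire, and the essential spectral radius of $\mathcal L_{\sigma+it}$ is at most $\theta\Lambda(\sigma)$.

**(T2)** The function $\Lambda$ is real analytic on $\mathbb R$. The number $\Lambda(\sigma)$ is an eigenvalue of $\mathcal L_\sigma$ with a strictly positive eigenfunction $h_\sigma$.

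Fix $\sigma$. For $|u|=N$ and $u\omega\in\Sigma$ define

$$g(u|\omega)=\frac{e^{\psi_N(u\omega)+\sigma\phi_N(u\omega)}\,h_\sigma(u\omega)}{\Lambda(\sigma)^N\,h_\sigma(\omega)},$$

and put $g(u|\omega)=0$ otherwise. These are conditional probabilities. They satisfy $g(uw|\omega)=g(u|w\omega)g(w|\omega)$, and the non-zero ones are at least $c^{|u|}$. The operator $\mathcal L_{\sigma+it}/\Lambda(\sigma)$ is similar to the operator $Q_t$ given by

$$(Q_t^Nf)(\omega)=\sum_{|u|=N}g(u|\omega)\,e^{it\phi_N(u\omega)}f(u\omega).\tag{6}$$

**(T3)** There are a probability measure $\mu$ and a number $\beta\in[\theta,1)$ such that $\|Q_0^Nf-\mu(f)\|_\infty\le C\beta^N\|f\|$. The function $g(u|\cdot)$ has mean $\mu[u]$ and norm $O(\mu[u])$, and its non-zero values are $\asymp\mu[u]$.

Subtracting (6) with $N=1$ at two points gives the usual inequality

$${\rm Lip}(Q_tf)\le C(1+|t|)\|f\|_\infty+\theta\,{\rm Lip}(f).\tag{7}$$

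### B. Continuation of the leading eigenvalue.

The following lemma, proved in Appendix B, is all that we need from a finite formula.

**Lemma 1.** *Suppose that $\Lambda$ has a finite formula. Then there are a vector $\alpha\in\mathbb R^m$ with rationally independent components and a smooth function $Y(\sigma,\gamma)$ on $(\sigma_0,\infty)\times\mathbb T^m$ such that:*

*(i) $Y(\sigma,0)=\Lambda(\sigma)$;*

*(ii) $Y(\sigma,t\alpha)$ is holomorphic in $s=\sigma+it$;*

*(iii) $|Y(\sigma,\gamma)|/\Lambda(\sigma)\to1$ as $\sigma\to\infty$, uniformly in $\gamma$.*

*For Diophantine bases one also has $|k\cdot\alpha|\ge c|k|^{-C}$ for all non-zero $k\in\mathbb Z^m$.*

Write $\Lambda(s)=Y(\sigma,t\alpha)$ and choose $\theta'\in(\theta,1)$. By (iii) we can increase $\sigma_0$ so that $|\Lambda(s)|\ge\theta'\Lambda(\sigma)$ throughout the half-plane $\sigma>\sigma_0$. By (T1), the operators $\Lambda(s)-\mathcal L_s$ then form a holomorphic family of Fredholm operators of index zero on this half-plane.

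The analytic Fredholm theorem [16, Section XI.8] says that such a family is either nowhere invertible or invertible outside a discrete set. By (T2) it is non-invertible at all real points. Hence $\Lambda(s)$ is an eigenvalue of $\mathcal L_s$ in the whole half-plane.

From now on we fix one $\sigma>\sigma_0$ and put $\Phi(\gamma)=Y(\sigma,\gamma)/\Lambda(\sigma)$. This function is smooth on $\mathbb T^m$, and $\Phi(0)=1$. For every real $t$ we have an eigenfunction

$$Q_tf=\Phi(t\alpha)f,\qquad \|f\|_\infty=1,\qquad {\rm Lip}(f)\le C(1+|t|).\tag{8}$$

The last bound follows from (7) and $|\Phi(t\alpha)|\ge\theta'$.

## V. Cycle sums at the returns of the eigenvalue.

### A. Cross differences.

For a left-infinite sequence $\mathbf a=\dots x_2x_1$ such that $\mathbf a\omega$ and $\mathbf a\omega'$ are allowed, define

$$E(\mathbf a;\omega,\omega')=\sum_{j\ge1}\big[\phi(x_j\dots x_1\omega)-\phi(x_j\dots x_1\omega')\big].$$

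Its $j$-th term is $O(\theta^j)$. If all four sequences $\mathbf a^i\omega^j$, $i,j\in\{0,1\}$, are allowed, we call

$$\Delta=E(\mathbf a^0;\omega^0,\omega^1)-E(\mathbf a^1;\omega^0,\omega^1)\tag{9}$$

a *cross difference*. This is the temporal distance of [14]. It measures the interaction between the left and right half-lines. We have

$$|\Delta|\le C\theta^r\quad\text{if }\omega^0,\omega^1\text{ share their first }r\text{ symbols}.\tag{10}$$

**Proposition.** *Suppose that $\Lambda$ has a finite formula, and let $\kappa>0$. If $t\to\infty$ through values with $\|t\alpha\|\le t^{-\kappa}$, then*

$$\sup_\Delta|e^{it\Delta}-1|\to0,\tag{11}$$

*where the supremum is taken over all cross differences.*

The proof occupies the rest of this section. Let $k$ be a fixed positive integer, to be chosen at the end. Constants may depend on $k$ and $\kappa$ unless stated otherwise. Put $\delta=t^{-\kappa}$, and let $\gamma\in\mathbb R^m$ be the representative of $t\alpha$ with $|\gamma|_\infty\le\delta$. Choose integers $r$ and $N$ with

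$$r=\Big\lceil\frac{2\ln t}{\ln(1/\theta)}\Big\rceil,\qquad N\asymp\ln t,\qquad N\ge2r+2N_1,\qquad \varepsilon:=t\beta^N\le\delta^{2k}.\tag{12}$$

Note that $N\delta\to0$, and that $r$ does not depend on $k$.

### B. One eigenvalue controls the trace.

For each allowed word $w$ of length $N$ choose a point $\omega_w\in[w]$. Define the finite matrix

$$K_\tau(w',w)=\sum_{|y|=N}g(wy|\omega_{w'})\,e^{i\tau\phi_{2N}(wy\omega_{w'})}.$$

Since $K_0(w',w)=[Q_0^Ng(w|\cdot)](\omega_{w'})$, fact (T3) gives

$$|K_\tau(w',w)|\le K_0(w',w)\le(1+C\beta^N)\,\mu[w].\tag{13}$$

Let $K_\tau$ act on vectors with the norm $\|F\|_2^2=\sum_w\mu[w]|F(w)|^2$. By (13) its Hilbert–Schmidt norm satisfies

$$\|K_\tau\|_{HS}^2=\sum_{w,w'}|K_\tau(w',w)|^2\,\frac{\mu[w']}{\mu[w]}\le1+C\varepsilon.\tag{14}$$

Now take $\tau=jt$, where $j$ is an integer with $|j|\le k$, and put

$$\zeta=\Phi(j\gamma)^{2N}=1+O(N\delta).$$

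Let $f$ be the eigenfunction (8) of $Q_\tau$, and let $F(w)=f(\omega_w)$. The function $f$ varies by $O(\varepsilon)$ on each cylinder $[w]$. Therefore (6) gives

$$\|K_\tau F-\zeta F\|_\infty\le C\varepsilon,\qquad \|F\|_\infty\ge1-C\varepsilon.$$

By (13), $\|K_\tau F\|_\infty\le(1+C\varepsilon)\|F\|_2$. Hence $\|F\|_2\ge1/2$ for large $t$.

Subtract from $K_\tau$ the rank-one operator that sends $F$ to $K_\tau F-\zeta F$ and vanishes on the orthogonal complement of $F$. The resulting matrix $K'$ has the exact eigenvalue $\zeta$, and $\|K'-K_\tau\|_{HS}\le C\varepsilon$.

Schur's inequality [17] bounds the sum of the squared moduli of all eigenvalues by the squared Hilbert–Schmidt norm. By (14), the remaining eigenvalues $\zeta_i$ of $K'$ thus satisfy

$$\sum_i|\zeta_i|^2\le1+C\varepsilon-|\zeta|^2\le CN\delta.$$

It follows that $\sum_i|\zeta_i|^{4k}\le C(N\delta)^{2k}$. Moreover $|{\rm tr}\,K_\tau^{4k}-{\rm tr}\,K'^{\,4k}|\le C\varepsilon$, by telescoping and the boundedness of the Hilbert–Schmidt norms. We conclude that

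$${\rm tr}\,K_{jt}^{4k}=\Phi(j\gamma)^{8kN}+O\big((N\delta)^{2k}\big),\qquad |j|\le k.\tag{15}$$

### C. Finite differences.

The trace is a sum over allowed cycles $\mathbf c=(w_1,y_1,\dots,w_{4k},y_{4k})$, where now each $w_i$ and $y_i$ is a word of length $N$:

$${\rm tr}\,K_\tau^{4k}=\sum_{\mathbf c}W(\mathbf c)\,e^{i\tau H(\mathbf c)},$$

$$W(\mathbf c)=\prod_ig(w_iy_i|\omega_{w_{i+1}})>0,\qquad H(\mathbf c)=\sum_i\phi_{2N}(w_iy_i\omega_{w_{i+1}}).$$

Indices are taken modulo $4k$. By (15) with $j=0$, the total weight $\sum_{\mathbf c}W(\mathbf c)$ tends to one.

We use the classical device by which smoothness of a characteristic function bounds moments:

$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}e^{ijx}=|e^{ix}-1|^{2k}.$$

Apply this finite difference to (15). The difference of the main term is bounded by the supremum of the $2k$-th derivative of $x\mapsto\Phi(x\gamma)^{8kN}$ on $[-k,k]$. This derivative is $O((N\delta)^{2k})$, because $\Phi$ is smooth and $\Phi(x\gamma)=1+O(\delta)$. Hence

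$$\sum_{\mathbf c}W(\mathbf c)\,|e^{itH(\mathbf c)}-1|^{2k}\le C(N\delta)^{2k}.\tag{16}$$

### D. Inserting a cross difference into a cycle.

Fix a cross difference (9). Let $a^i$ be the last $r$ symbols of $\mathbf a^i$, and let $b^j$ be the first $r$ symbols of $\omega^j$.

Given a cycle $\mathbf c$, replace the first $2r+2N_1$ symbols of $y_1$ by $u^ia^ib^j\bar u^j$. Here $u^i$ joins $w_1$ to $a^i$, while $\bar u^j$ joins $b^j$ to the unchanged remainder of $y_1\omega_{w_2}$. Both joining words have length $N_1$, and each depends only on $\mathbf c$ and on its own index. By (G1) and (G2) this produces four allowed cycles $\mathbf c^{ij}$.

The replacement affects only the factor $g(w_1y_1|\omega_{w_2})$ of $W$. Split this factor by the product rule into three parts:

- the factor of $w_1$, which stays $\asymp\mu[w_1]$;
- the factor of the replaced window, which lies between $c^{2r+2N_1}$ and $1$;
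- the factor of the remainder, which does not change.

Thus $W(\mathbf c)\le e^{Cr}W(\mathbf c^{ij})$. Also, each map $\mathbf c\mapsto\mathbf c^{ij}$ is at most $M^{2r+2N_1}$-to-one, where $M$ is the size of the alphabet. By (12) and (16),

$$\sum_{\mathbf c}W(\mathbf c)\sum_{i,j}|e^{itH(\mathbf c^{ij})}-1|^{2k}\le Ct^{B}(N\delta)^{2k},$$

where **the exponent $B$ does not depend on $k$**. Consequently there is a cycle for which

$$|e^{itH(\mathbf c^{ij})}-1|\le Ct^{B/(2k)}N\delta\quad\text{for all four pairs }i,j.\tag{17}$$

Consider $H(\mathbf c^{00})-H(\mathbf c^{01})-H(\mathbf c^{10})+H(\mathbf c^{11})$. The terms of $H$ that start to the right of $a^i$ do not depend on $i$, so they cancel. The terms that start inside $a^i$ reproduce the first $r$ terms of the two series in (9), with total error $O(\theta^r)$. The terms that start further left contribute $O(\theta^r)$, as do the tails of those series. The combination therefore equals $\Delta+O(\theta^r)=\Delta+O(t^{-2})$.

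Together with (17) this gives, uniformly in $\Delta$,

$$|e^{it\Delta}-1|\le Ct^{B/(2k)-\kappa}\ln t+C/t.$$

Choosing $k>B/\kappa$ proves the Proposition. $\square$

## VI. Proofs of the theorems.

### A. Exponentially decaying interactions.

Assume that $|k\cdot\alpha|\ge c|k|^{-p}$ for all non-zero integer vectors $k$, and fix $0<\kappa<1/(p+m)$. We first show that for every large $T$ the interval $[T,2T]$ contains a point with $\|t\alpha\|\le t^{-\kappa}$.

Put $\delta=(2T)^{-\kappa}$. Rescale a fixed smooth non-negative bump to obtain a function $b_\delta$ on $\mathbb T^m$, with mean one and support in $\|\gamma\|\le\delta$. Its Fourier coefficients satisfy $\sum_k|\hat b_\delta(k)||k|^p\le C\delta^{-p-m}$. Integrating term by term gives

$$\frac1T\int_T^{2T}b_\delta(t\alpha)\,dt=1+O(\delta^{-p-m}/T)>0,$$

which proves the claim.

Suppose that there were arbitrarily small non-zero cross differences. Taking $T=1/|\Delta|$, we would find arbitrarily large such $t$ with $1\le t|\Delta|\le2$. This contradicts (11). By (10) there is therefore an $r\ge N_0$ such that $\Delta=0$ whenever $\omega^0,\omega^1$ share their first $r$ symbols.

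For each allowed word $e$ of length $r$, choose $\omega_e\in[e]$ and $\mathbf a_e$ with $\mathbf a_ee$ allowed. Define the Lipschitz function $\chi(\omega)=E(\mathbf a_e;\omega,\omega_e)$ on $[e]$. For $\omega,\omega'\in[e]$, the vanishing of the cross differences gives

$$\chi(\omega)-\chi(\omega')=E(\mathbf a;\omega,\omega')$$

for every $\mathbf a$ with $\mathbf ae$ allowed. If $xe$ is allowed, choose $\mathbf b$ with $\mathbf bxe$ allowed. By the definition of $E$,

$$E(\mathbf bx;\omega,\omega')=\phi(x\omega)-\phi(x\omega')+E(\mathbf b;x\omega,x\omega').$$

The last two identities show that $\phi+\chi-\chi\circ S$ takes the same value at $x\omega$ and $x\omega'$. It thus depends on only $r+1$ symbols. This proves Theorem 2. $\square$

### B. The potential of a regular HMP.

The next lemma collects standard consequences of regularity. It is proved in Appendix A.

**Lemma 2.** *The allowed words of a regular HMP define a mixing subshift of finite type $\Sigma$. Moreover:*

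*(i) $P(uw)\asymp P(u)P(w)$ whenever $uw$ is allowed.*

*(ii) The limits $v(\omega)=\lim A_wv/P(w)$, over the prefixes $w$ of $\omega\in\Sigma$, and $\ell(\mathbf a)=\lim\ell A_u/P(u)$, over the suffixes $u$ of an allowed $\mathbf a$, exist. The convergence is uniform and exponentially fast.*

*(iii) The vectors $v(\omega)$ span $V$, and the functionals $\ell(\mathbf a)$ span its dual.*

Put $P(u|\omega)=\ell A_uv(\omega)$. By (i) this is $\asymp P(u)$ if $u\omega\in\Sigma$, and it is zero otherwise. By (ii) the function $\phi(x\omega)=\ln P(x|\omega)$ is Lipschitz for some $\theta<1$, and $\phi_{|u|}(u\omega)=\ln P(u|\omega)$. Hence (1) coincides with (5) for $\psi=0$.

Next, $\lambda[T_w]=\lim_jP(w^j)^{1/j}$. This equals $\exp\phi_{|w|}(www\dots)$ if the periodic sequence is allowed, and zero otherwise. Every long allowed word can be closed into a cycle by adding $N_1$ symbols. Together with (T3) this gives, for each real $n$,

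$$Z_N(n)\asymp\Lambda(n)^N\qquad(N\text{ large}).\tag{18}$$

In particular, (1) agrees with the definition of $\Lambda$ via spectral radii used in [1].

### C. Memory on all scales: proof of (a)$\Rightarrow$(e).

Suppose that (a) holds and (e) fails; then $d\ge2$. The exterior squares $\wedge^2A_w$ act on a space of dimension $d(d-1)/2$, and they vanish exactly when ${\rm rank}\,A_w\le1$. Levitzki's theorem [18, Section 2.1] says that a semigroup of nilpotent matrices is simultaneously strictly triangularizable. If all $\wedge^2A_u$ with $u$ non-empty were nilpotent, (e) would therefore hold. So we can fix a non-empty word $u$ for which $G=\wedge^2A_u$ is not nilpotent.

By Lemma 2(iii), choose bases $\ell_i=\ell(\mathbf a_i)$ and $v_j=v(\eta_j)$. Let $e$ be a word with $|e|\ge N_0$ and $\wedge^2A_e\ne0$, and put $X_{ij}=\ell_iA_ev_j$. By Lemma 2(i) and (G1), $X_{ij}\asymp P(e)$ if both $\mathbf a_ie$ and $e\eta_j$ are allowed, and $X_{ij}=0$ otherwise.

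Take a $2\times2$ minor of $X$ of largest modulus, with rows $i,i'$ and columns $j,j'$. Its modulus is $\asymp\|\wedge^2A_e\|$. Its rows and columns are non-zero, so all four of its entries are $\asymp P(e)$. For the present potential,

$$E(\mathbf a;\omega,\omega')=\ln\frac{\ell(\mathbf a)v(\omega)}{\ell(\mathbf a)v(\omega')},$$

and $v(e\eta)$ is a positive multiple of $A_ev(\eta)$. The cross difference $\Delta(e)$ of $\mathbf a_i,\mathbf a_{i'},e\eta_j,e\eta_{j'}$ thus satisfies

$$\exp\Delta(e)-1=\frac{X_{ij}X_{i'j'}-X_{ij'}X_{i'j}}{X_{ij'}X_{i'j}}.$$

Since cross differences are uniformly bounded,

$$|\Delta(e)|\asymp\frac{\|\wedge^2A_e\|}{P(e)^2}.\tag{19}$$

Apply this to $e=u^p$ with $p$ large. The numbers $\Delta_p=\Delta(u^p)$ are non-zero, and they tend to zero by (10). The images of the powers $G^p$ stabilize, and $G$ is invertible on the stable image, so $\|G^{p+1}\|\ge c\|G^p\|$. Also $P(u^{p+1})\le P(u^p)$. Now (19) gives

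$$|\Delta_{p+1}|\ge c\,|\Delta_p|.$$

Hence for *every* large $t$, the first $p$ with $|\Delta_p|\le1/t$ satisfies $c\le t|\Delta_p|\le1$.

On the other hand, Dirichlet's approximation theorem supplies arbitrarily large $t$ with $\|t\alpha\|\le t^{-1/(2m)}$, whatever the vector $\alpha$. For these $t$ we contradict (11). Thus (a) implies (e).

### D. The remaining implications.

**(e)$\Rightarrow$(d).** If ${\rm rank}\,A_w\le1$, then (3) gives $P(uwy)P(w)=P(uw)P(wy)$ for all $u,y$. This is the Markov property of order $d(d-1)/2$.

**(d)$\Rightarrow$(c).** Regard the process as a first-order chain on allowed blocks of a fixed length. Let $\mathbb Q(n)$ be its transition matrix with the positive entries raised to the power $n$. The number $\lambda[T_w]$ is the product of the transition probabilities around the cycle $w$. Hence $Z_N(n)={\rm tr}\,\mathbb Q(n)^N$ and $\xi(z,n)=\det[1-z\mathbb Q(n)]$.

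**(c)$\Rightarrow$(b)** is immediate.

**(b)$\Rightarrow$(a).** For some $D$, the series $z^i\xi^j$ with $0\le i,j\le D$ are linearly dependent for uncountably many $n$. The maximal minors of the matrix of their Taylor coefficients are exponential sums with uncountably many zeros, so they vanish identically. The series are therefore dependent over the fraction field of the ring of exponential sums.

Clearing denominators, we obtain a non-zero polynomial $R$, whose coefficients are exponential sums, with $R(z,\xi)=0$. After dividing by a power of $\xi$ we may assume that $R(z,0)\not\equiv0$. By (18), $\xi(z,n)$ is holomorphic for $|z|<1/\Lambda(n)$ and tends to zero as $z\uparrow1/\Lambda(n)$. Thus $R(1/\Lambda(n),0)=0$ for all real $n$, which is (F1).

This completes the proof of Theorem 1. $\square$

## VII. Examples.

### A. The three-state aggregated process.

Following [1], lump the states 2 and 3 of the chain

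$$\mathbb P=\begin{pmatrix}1-p_1-p_2&q_1&r_1\\p_1&1-q_1-q_2&r_2\\p_2&q_2&1-r_1-r_2\end{pmatrix},$$

and assume that all its entries are positive. Let $U$ be the lower right $2\times2$ block, and let $\mathbf p=(p_1,p_2)^T$.

The process restarts at each symbol 1. It is therefore finite-order Markov exactly when the run probabilities $(1,1)U^k\mathbf p$ are eventually geometric. The positive matrix $U$ has two eigenvalues of different moduli, and the smaller one must either vanish or have zero coefficient. By Theorem 1, $\Lambda(n)$ has a finite formula if and only if

$$\det U=0,\qquad\text{or}\qquad q_1=r_1,\qquad\text{or}\qquad U\mathbf p\ \text{is proportional to}\ \mathbf p.$$

The two families summed in [1] have zeros in $\mathbb P$, so they lie on the boundary of this parameter region.

### B. The binary symmetric process and positive random matrices.

Let a two-state chain flip with probability $q$, and let it be observed with error probability $\epsilon$. Assume $q,\epsilon\notin\{0,\frac12,1\}$. This HMP is regular. Consecutive outputs have correlation $(1-2q)(1-2\epsilon)^2\ne0$, so $d=2$. Since

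$$\det T(x)=\epsilon(1-\epsilon)(1-2q)\ne0,$$

condition (e) fails. Hence **at every such parameter value $\Lambda(n)$ has no finite formula**, and the cycle expansion does not terminate.

The same conclusion holds for generalized Lyapunov exponents. Take finitely many strictly positive matrices of size at least two, with no common non-trivial invariant subspace, at least one of which is invertible. Draw them independently with probabilities $p_x>0$. A common scalar factor and a diagonal similarity make their sum stochastic. Sections VI B and VI C then apply with $\psi(x\omega)=\ln p_x$, and (e) fails. Thus $\lim_N[\mathbb E\|T_{x_1\dots x_N}\|^n]^{1/N}$ has no finite formula.

### C. Termination of the cycle expansion.

It was conjectured in [1] that if the expansion is cut precisely at $K>2$, so that $\varphi_k=0$ for $k\ge K$, then the process is Markov of order $K-2$. Theorem 1 confirms that the order is finite for regular HMP. The two examples below show that the rest of the conjecture fails.

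**1. The order is not bounded in terms of $K$.** Let $(Y_i,Y_i')$ be independent copies of a pair of dependent bits, with positive joint probabilities $p_{ab}$. Put $X_i=(Y_i,Y'_{i-m})$ with $m\ge1$. This is a Markov chain of order exactly $m$ with positive transition probabilities. It is a regular HMP, with the last $m$ symbols as the hidden state.

Around a cycle, the transition probabilities multiply to $\prod_ip_{Y_iY_i'}$. Hence

$$\xi(z,n)=1-z\sum_{a,b}p_{ab}^n\qquad\text{for every }m.$$

Now adjoin, as a further component, an independent binary Markov chain that has positive transition probabilities and is not memory-less. The degree of $\xi$ becomes exactly two, so $K=3$, while the order remains $m$.

**2. Without regularity the order can be infinite.** Consider a graph with vertices $O,O',O''$. It has a loop labelled 1 at each of $O'$ and $O''$. The four edges $O\to O'$, $O'\to O$, $O\to O''$, $O''\to O$ carry four further, distinct labels. Each edge has probability $1/2$. The labels of the random walk form a mixing HMP, with the edges as hidden states.

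The symbol that ends a run of 1's is determined by the symbol preceding the run, however long the run is. So the process is not Markov of any order.

The adjacency matrix has eigenvalues $2,1,-1$. Every allowed periodic label sequence has a unique lift, of the same period, except that $111\dots$ has two lifts. Therefore $Z_N(n)=2^{-nN}[2^N+(-1)^N]$, and

$$\xi(z,n)=(1-2^{1-n}z)(1+2^{-n}z).$$

### D. The Diophantine condition in Theorem 2.

Choose an irrational $b\in(0,1)$ and integers $0<p_j<q_j$, with $q_{j+1}>q_j+1$, such that $\varepsilon_j=p_j-q_jb$ satisfies $|\varepsilon_j|<2^{-q_j}$. On the full shift over $\{0,1,2,3\}$, let $\phi^0$ take the values $0,1,b,0$ according to the first symbol. Let $u_j$ consist of $q_j$ symbols 2. Let $u_j'$ consist of $p_j$ symbols 1 followed by $q_j-p_j$ symbols 3. The potential

$$\phi=\phi^0+\sum_j\varepsilon_j\big(\mathbf 1_{[0u_j0]}-\mathbf 1_{[0u_j'0]}\big)$$

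is Lipschitz for $\theta=1/2$.

Exchanging $u_j$ and $u_j'$ between consecutive zeros is a bijection on cycles of each length. It turns the sums of $\phi$ into those of $\phi^0$. Hence $\Lambda(n)=2+e^n+e^{bn}$ for $\psi=0$.

Yet $\phi$ does not have finite range. If it did, the sum of $\phi-\phi^0$ around the cycle with one symbol 0 and $k$ symbols 2 would be affine in $k$ for large $k$. In fact this sum equals $\varepsilon_j\ne0$ for $k=q_j$, and it is zero for all other $k$.

## VIII. Summary.

We classified the regular HMP whose moment-generating function has a finite formula in the sense of (F1) or (F2). They are exactly the finite-order Markov chains, and they are also exactly the regular HMP whose cycle expansion terminates. Solvability in this class is therefore decided by a finite rank test. The binary symmetric HMP fails this test for all $q,\epsilon\notin\{0,\frac12,1\}$.

The mechanism is that a finite formula forbids memory of certain strengths, whereas a regular HMP of infinite Markov order has memory on every small scale. For general exponentially decaying interactions the same mechanism forces finite range, provided that the bases are Diophantine.

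The theorems concern $\Lambda$ as a function of $n$; they make no claim about the single number $-\Lambda'(1)$. Two extensions remain open. One is to allow polynomials in $n$ among the coefficients of (F1). The other is to treat non-regular HMP, where we expect finite-to-one images of Markov chains to take the place of finite-order Markov chains.

## Appendix A: Products of regular transfer matrices.

Here we prove Lemma 2.

*Allowed words.* Subrectangularity is preserved under multiplication by a non-negative matrix on either side. Let $T_e\ne0$ have support $I\times J$. Then $T_uT_eT_w\ne0$ exactly when $T_u$ has a non-zero column indexed by $I$ and $T_w$ has a non-zero row indexed by $J$. This gives (G1). For allowed $u,w$ and all $N$ with $\mathbb P^N>0$ we have $\sum_{|y|=N}T_{uyw}=T_u\mathbb P^NT_w\ne0$. This gives mixing and (G2).

*Proof of (i).* For $|w|\ge2N_0$ write $T_w=T_aT_yT_b$ with $|a|=|b|=N_0$. Up to bounded entrywise factors, $T_a$ and $T_b$ are indicator matrices of product sets. All positive entries of $T_w$ are therefore comparable with each other, and hence with $P(w)$. The same holds for the finitely many shorter words. A positive entry of $T_uT_w$ is a sum of between one and $L$ products of positive entries of $T_u$ and $T_w$. This proves (i).

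*Proof of (ii).* For non-negative vectors with the same support, the Hilbert distance is $\max_{i,j}\ln(x_iy_j/x_jy_i)$, with $i,j$ in the support. A non-negative matrix that does not annihilate the vectors does not increase this distance. A strictly positive rectangular matrix contracts it by a factor smaller than one [20].

A subrectangular matrix acts by discarding some coordinates and then applying one of its strictly positive submatrices. Split an allowed word $e$, $|e|\ge N_0$, into blocks of length $N_0$, starting from the right. It follows that the non-zero columns of $T_e$ are at mutual distance $O(\theta^{|e|})$, for some $\theta<1$. Equivalently,

$$(T_e)_{ij}=x_iy_j\exp O(\theta^{|e|})$$

for some non-negative vectors $x,y$. Consequently $T_{ew}|{\rm st}\rangle/P(ew)$ is independent of $w$ up to $O(\theta^{|e|})$. Likewise $\langle{\rm un}|T_{ue}/P(ue)$ is independent of $u$ up to the same error. Passing to $V$ gives (ii).

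*Proof of (iii).* The matrices $A_x$ have no common invariant subspace other than $0$ and $V$. Indeed, let such a subspace contain $y\ne0$. By minimality, $\ell A_wy\ne0$ for some $w$. Since $(\sum_xA_x)^N\to v\ell$, the subspace contains $v$, and so it equals $V$.

Now $A_xv(\omega)$ is either zero or a multiple of $v(x\omega)$. The span of the $v(\omega)$ is thus invariant. It is non-zero because $\ell v(\omega)=1$, so it equals $V$. The same argument applies to the $\ell(\mathbf a)$ in the dual space. $\square$

## Appendix B: Roots of equations with exponential coefficients.

Here we prove Lemma 1. Let $\alpha_1,\dots,\alpha_m$ be a basis of the additive group generated by the $\ln a_i$; if this group is trivial, take $m=1$ and $\alpha_1=1$. Diophantine bases give the stated lower bound for $|k\cdot\alpha|$, and this bound survives division of $\alpha$ by an integer.

Put $y_i=\exp(\alpha_i\sigma+\sqrt{-1}\,\gamma_i)$. For $\gamma=t\alpha$, each $a_j^s$ is a Laurent monomial in $y$. In the case (F2), substituting these monomials into the formula defines $Y$, and (i)–(iii) are immediate.

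Consider (F1). By (T2) the equation holds for all real $n$. Its coefficients are Laurent polynomials in $y$. Real analytic functions have no zero divisors, so we may take the equation irreducible, of degree $D\ge1$. Its leading coefficient and its discriminant are then non-zero Laurent polynomials. So is its constant coefficient, because $\Lambda>0$.

*Construction of $Y$.* Distinct monomials $y^\nu$ have distinct growth rates $\nu\cdot\alpha$. Every non-zero Laurent polynomial is therefore asymptotic to one of its terms as $\sigma\to\infty$, uniformly in $\gamma$. For large $\sigma_0$ the roots of the equation are thus simple, and they form a $D$-sheeted covering of $(\sigma_0,\infty)\times\mathbb T^m$.

Replace $\alpha$ by $\alpha/D!$ and rewrite the coefficients in the new variables $y$. This raises each monodromy permutation to the power $D!$, so the covering becomes trivial. Let $Y(\sigma,\gamma)$ be the sheet that equals $\Lambda(\sigma)$ at $\gamma=0$. It is smooth. The function $Y(\sigma,t\alpha)$ is a continuous simple root of a polynomial whose coefficients are entire in $s$, so it is holomorphic. This gives (i) and (ii).

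*Proof of (iii).* We use the Newton polygon. Write $c_j\sim b_jy^{\nu_j}$ for the non-zero coefficients; all $\nu_j$ are now divisible by $D!$. Take a side of the upper convex hull of the points $(j,\nu_j\cdot\alpha)$, with end indices $j<j'$. The vector $\nu=(\nu_j-\nu_{j'})/(j'-j)$ has integer components. By rational independence, every index $i$ on this side satisfies $\nu_i+i\nu=\nu_j+j\nu$.

Substitute $\Lambda=y^\nu\zeta$ and divide the equation by $y^{\nu_j+j\nu}$. As $\sigma\to\infty$ its coefficients converge, uniformly in $\gamma$, to those of

$$\sum_{i\ \text{on the side}}b_i\zeta^i.$$

This polynomial has $j'-j$ non-zero roots, counted with multiplicity. Different sides give different growth rates $\nu\cdot\alpha$, and their horizontal lengths add up to $D$.

By Rouché's theorem, all $D$ roots therefore have the form $y^\nu(\zeta+o(1))$, uniformly in $\gamma$, with $(\nu,\zeta)$ from a finite list and $\zeta\ne0$. For large $\sigma$ the clusters belonging to different pairs are disjoint. Since the domain of $Y$ is connected, $Y$ stays in one cluster. Hence

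$$|Y(\sigma,\gamma)|=e^{\sigma\,\nu\cdot\alpha}\big(|\zeta|+o(1)\big)$$

uniformly in $\gamma$, which gives (iii). $\square$
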